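# Order-Optimal Compensation of Rate-Bounded Sensor Faults in Torque-Limited Robotic Manipulators

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately a revolute manipulator can follow a trajectory when all of its position sensors may be faulty. The faults are additive and have rate at most $L$, the torque is limited to a large value $U$, and a bounded torque disturbance is present. The inertia is known, and the robot starts on the reference with correct readings. We measure the true tracking error, except that the base joint is allowed the amplitude of its own fault.

Every deterministic controller has worst-case error at least of order $L^{2/3}U^{-1/3}+U^{-1}$. For fixed $L$ and large $U$, every randomized controller has root-mean-square error at least of order $L^{2/3}U^{-1/2}$, even against faults chosen without knowledge of its random seed. One family of controllers attains both orders, provided that the inertia matrix determines the non-base joints to first order along the reference. Under this condition, knowing only that $L\in[L_1,L_2]$, with $L_1\ge1/U$, costs deterministic controllers a factor of exact order $(L_2/L_1)^{2/9}$.

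## 1. Introduction

A controller that trusts a drifting encoder moves the robot along with the drift. Observer-based fault compensation aims to prevent this by reconstructing the true position. In [1], Ebrahimi et al. combine an adaptive observer, terminal sliding mode control, and performance prescription [2] for this purpose. Their faults have bounded amplitude and rate, with both bounds unknown, and one adaptation law estimates a multiple of the squared rate bound. In their second example every encoder is faulty.

The funnel in [1] constrains the estimated position. The true error also contains the estimation error, whose ultimate bound is conditional on two matrix inequalities and is of order $L$ for a small fault rate $L$. This leaves open how small the true error can be, and how much adaptation to $L$ can help. We address both questions under input saturation and a bounded torque disturbance. Saturation and dynamic uncertainty are listed as future work in [1].

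Our construction uses several known ideas. In [3], auxiliary inputs are designed to reveal faults in linear systems. In [4], a high-frequency input turns a state-dependent input gain into a virtual measurement; this is the closest precursor of our observer. In [5], filters for such measurements are developed, and the conflict between averaging error and sensor noise is noted. Random inputs are used to average out arbitrary bounded noise in [6], and to expose sensor attacks in [7]. Recent work on performance prescription treats limited actuation [8] and output feedback for Euler–Lagrange systems [9]. To our knowledge, the optimal relation between torque, sensor fault rate, and true error has not been determined.

Our lower bounds start from the standard principle of indistinguishable scenarios [10] and its statistical version [11]. The difficulty is that the controller may shake the arm arbitrarily, and this changes the dynamics through which an error must be created.

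The main contributions, under the assumptions of Section 2, are:

1. A lower bound for all deterministic controllers that ties accuracy under faults to inaccuracy in healthy operation.
2. A matching controller that uses neither a fault bound nor a gravity model. This determines the optimal deterministic error curves $L\mapsto\mathcal E(L)$ up to constants, and hence the price of not knowing $L$.
3. A proof that random probing improves the torque exponent from $1/3$ to $1/2$, and that no randomized controller improves it further.

**Notation.** We write $|\cdot|$ for Euclidean norms and split $v\in\mathbb R^n$ as $(v_1,v_s)$, with $v_s=(v_2,\dots,v_n)$. The second coordinate vector is $\iota$. Positive constants $c,C$ may change from line to line. They depend only on the data $M,G,r,D,\bar L$ introduced below.

## 2. Problem Overview

Consider a manipulator with $n\ge2$ joints, inertia $M$, and gravity vector $G$. With $N=M^{-1}$, $p=M\dot q$, and $H=\frac12p^TN(q)p$, its dynamics and measurement are

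$$
\dot q=N(q)p,\qquad \dot p=u+d-G(q)-\partial_qH(q,p),\qquad y=q+f. \tag{1}
$$

Equivalently, with $\Gamma$ the Christoffel form of $M$,

$$
\ddot q=N(q)\big(u+d-G(q)\big)-\Gamma(q)[\dot q,\dot q]. \tag{2}
$$

Let $r$ be the reference and $e=q-r$. We take $e(0)=\dot e(0)=0$.

**Assumption 1.** *The matrix $M$ is symmetric positive definite and independent of $q_1$. The functions $M,N,G$ and each of their derivatives are bounded. The reference is $C^2$, with bounded $\dot r$ and $\ddot r$.*

The conditions on $M$ and $G$ hold for every fixed-base serial arm with revolute joints. The next assumption is used only for the upper bounds.

**Assumption 2.** *For all $t$ and $v\in\mathbb R^{n-1}$, $|M'(r(t))[v]|\ge c|v|$, where the prime denotes differentiation in $q_s$.*

Fix $D>0$ and $\bar L>0$. A *scenario of rate $L\le\bar L$* consists of a bounded $L$-Lipschitz fault $f:[0,\infty)\to\mathbb R^n$ with $f(0)=0$, and a measurable disturbance with $|d|\le D$.

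A *controller* is a measurable causal map from $y$, and possibly a random seed, to torques with $|u|\le U$. We require a unique closed-loop solution on every interval $[0,T]$, depending measurably on the seed and the scenario. Scenarios do not depend on the seed. Define

$$
\varepsilon(t)=|e_s(t)|+\big(|e_1(t)|-\|f_1\|_\infty\big)_+,\qquad
\mathcal E(L)=\limsup_{t\to\infty}\ \sup_{(f,d)}\big(\mathbb E\,\varepsilon(t)^2\big)^{1/2},
$$

where the supremum is over scenarios of rate $L$. Thus $\mathcal E$ is a uniform ultimate bound, and it accounts for faults that begin arbitrarily late. Remark 2 explains the allowance for the base joint.

Throughout, $U\ge U_0$, where $U_0$ depends only on the fixed data.

**Theorem 1.** *Under Assumption 1, consider any deterministic controller. Let $e^0$ be its error when $f=d=0$, and put $\eta=U^{-1}+\limsup_{t\to\infty}|e^0(t)|$. Then*

$$
\mathcal E(L)\ge c\Big(\eta+\frac{L}{\sqrt{U\eta}}\Big)\qquad\text{for all }0<L\le\bar L. \tag{3}
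$$

In particular, a deterministic controller that tracks exactly in the healthy, undisturbed case has $\mathcal E(L)\ge cL$, however large $U$ is.

**Theorem 2.** *Under Assumption 1, for each $0<L\le\bar L$ there is $U_1(L)$ such that every randomized controller with $U\ge U_1(L)$ satisfies $\mathcal E(L)\ge cL^{2/3}U^{-1/2}$.*

**Theorem 3.** *Under Assumptions 1 and 2, there are constants $c_1,C_1$ with the following property. For each $\eta\in[C_1/U,c_1]$ there is a controller, determined by $M,r,U,\eta$ and a sequence of signs, such that in every scenario of rate $L\le\bar L$ and at every $t\ge0$:*

*(a) For every sign sequence,*

$$
|e_s|+|e_1+f_1|\le C\Big(\eta+\frac{L}{\sqrt{U\eta}}\Big). \tag{4}
$$

*(b) If the signs are independent and uniform, $U^{-3/4}\le\eta\le U^{-1/2}$, and $L\le\bar L\eta^{3/2}U^{3/4}$, then the root mean square of the left side of (4) is at most $C\eta$.*

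The left side of (4) dominates $\varepsilon$, so these results match.

**Corollary.** *Under Assumptions 1 and 2, for $0<L\le\bar L$,*

$$
\inf_{\rm deterministic}\mathcal E(L)\asymp L^{2/3}U^{-1/3}+U^{-1},\qquad
\inf_{\rm randomized}\mathcal E(L)\asymp L^{2/3}U^{-1/2},
$$

*the second for $U$ sufficiently large depending on $L$. For $1/U\le L_1\le L_2\le\bar L$,*

$$
\inf_{\rm deterministic}\ \sup_{L_1\le L\le L_2}\frac{\mathcal E(L)}{L^{2/3}U^{-1/3}}\asymp\Big(\frac{L_2}{L_1}\Big)^{2/9}. \tag{5}
$$

*Proof.* Minimizing (3) and (4) over $\eta$ gives the first formula. For the second, combine Theorem 2 with Theorem 3(b) at $\eta=(L/\bar L)^{2/3}U^{-1/2}$.

Inequality (3) implies $\mathcal E(L_1)\mathcal E(L_2)^2\ge cL_2^2/U$. The ratios $A_1,A_2$ in (5) at the two endpoints therefore satisfy $A_1A_2^2\ge c(L_2/L_1)^{2/3}$, which gives the lower bound. For the upper bound, use (4) with $\eta=C_1(L_2/L_1)^{2/9}(L_1^2/U)^{1/3}$. ∎

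Sections 3 and 4 prove Theorem 3. Section 5 proves Theorems 1 and 2.

## 3. Observer Design

Following the signal injection principle of [4], we recover $q_s$ from the inertial response to a small probing motion. Fix $\psi\in C_c^\infty((0,1);\mathbb R^n)$ with $\int_0^1\psi'\psi'^T=I_n$. In this section and the next, $K$ denotes constants depending only on $M,r,\psi$.

For constants $C_0$ and $\kappa\in(0,1)$ to be chosen, set

$$
\omega=\sqrt{U/C_0},\qquad h=\sqrt\eta/\omega,\qquad V=\omega\sqrt\eta=\eta/h,\qquad \lambda=(V+\eta^{-1/2})/\kappa .
$$

Taking $c_1$ small and $C_1$ large ensures

$$
\eta,\ \ 1/V,\ \ V/\lambda,\ \ \lambda/\omega,\ \ h\lambda\ \le\kappa,\qquad h\le\eta,\qquad \lambda^2\eta\ge1. \tag{6}
$$

Given signs $\sigma_k$, let $\xi(t)=\eta\sigma_k\psi(t/h-k)$ on $\mathcal I_k=[kh,(k+1)h)$. Put $\bar q=r+\xi$ and $\bar p=M(\bar q)\dot{\bar q}$, so that $|\bar p|\le KV$. We apply

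$$
u=\dot{\bar p}+\partial_qH(\bar q,\bar p)+M(r)a, \tag{7}
$$

where the feedback $a$ is defined in Section 4.

Let $x=q-\bar q$, $\pi=p-\bar p$, and $\nu=N(r)\pi$. Define the bilinear map $B(\zeta,\nu)=N(r)\big(\zeta^T\partial_jM(r)\nu\big)_{j=1}^n$. While $|x_s|\le1$, we have

$$
\dot x=\nu+R_1,\qquad \dot\nu=a+B(\dot\xi,\nu)+R_0, \tag{8}
$$

$$
|R_1|\le K\big(V|x_s|+(\eta+|x_s|)|\nu|\big),\qquad
|R_0|\le C\lambda^2\eta+K\big(V^2|x_s|+|\nu|^2\big). \tag{9}
$$

Indeed, $R_1=(N(q)-N(r))\pi+(N(q)-N(\bar q))\bar p$. For $R_0$, expand

$$
\partial_jH(q,p)-\partial_jH(\bar q,\bar p)
=\tfrac12\bar p^T\big(\partial_jN(q)-\partial_jN(\bar q)\big)\bar p+\bar p^T\partial_jN(q)\pi+\tfrac12\pi^T\partial_jN(q)\pi .
$$

The outer terms obey (9). The middle term produces $B(\dot\xi,\nu)$, with remainder at most $K(1+V\eta+V|x_s|)|\nu|$. Young's inequality and $\lambda^2\eta\ge1$ absorb this remainder, the bounded term $d-G$, and the term from differentiating $N(r)$.

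At the end of each interval we compute the matrix

$$
Y_k=-\frac1{hV^2}\int_{\mathcal I_k}(y-\bar q)\,\ddot\xi^{\,T}dt
=\frac1{hV^2}\int_{\mathcal I_k}(\dot x+\dot f)\,\dot\xi^{\,T}dt .
$$

By Assumption 2, the linear maps $J_kv=N'(r(kh))[v]\,M(r(kh))$ have uniformly bounded left inverses $J_k^+$. Define the processed measurement $m$ by

$$
m_1=y_1-\bar q_1,\qquad m_s=J_k^+Y_k\ \text{ on }\mathcal I_{k+1},\qquad m_s=0\ \text{ on }\mathcal I_0 .
$$

We claim that, on $\mathcal I_{k+1}$,

$$
m_s=x_s+\sigma_k\chi_k+R_2,\qquad |\chi_k|\le KL/V, \tag{10}
$$

$$
|R_2(t)|\le C\eta+K\sup_{[0,t]}\Big(|x_s|^2+h|\nu|+\omega^{-2}\big(|a|+|\nu|^2\big)\Big), \tag{11}
$$

where $\chi_k$ does not depend on the signs.

The contribution of $\dot f$ is $\sigma_k\chi_k$, with $\chi_k=(hV)^{-1}J_k^+\int_{\mathcal I_k}\dot f\,\psi'(t/h-k)^Tdt$. For the rest, write $\dot x=\Delta\dot\xi+g$, where

$$
\Delta=(N(q)-N(\bar q))M(\bar q),\qquad g=N(q)\pi+\Delta\dot r .
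$$

On $\mathcal I_k$, Taylor's formula gives $\Delta=J_kx_s+O(|x_s|^2+\eta)$. Over two consecutive intervals, $x_s$ varies by at most $K\sup(h|\nu|+\eta)$. Since $\int_{\mathcal I_k}\dot\xi\dot\xi^T=hV^2I_n$, the term $\Delta\dot\xi$ contributes $x_s(t)$, up to errors allowed by (11).

After integration by parts, $g$ contributes at most $K\omega^{-2}\sup|\dot g|$. By (8) and (9),

$$
|\dot g|\le C\lambda^2\eta+K\big(|a|+V|\nu|+|\nu|^2+V^2|x_s|\big).
$$

The claim follows because $V/\omega^2=h$ and $V^2/\omega^2=\eta$. It also holds on $\mathcal I_0$, without the $\chi$ term, since $x(0)=0$.

Finally, set $\lambda_1=\omega$ and $\lambda_j=\lambda$ for $j\ge2$. The observer, initialized at zero, is

$$
\dot{\hat x}_j=\hat\nu_j+2\lambda_j(m_j-\hat x_j),\qquad
\dot{\hat\nu}_j=a_j+\lambda_j^2(m_j-\hat x_j).
$$

## 4. Controller Design

### 4.1. Control Law and Stability Analysis

We complete (7) with $a_j=-\lambda_j^2\hat x_j-2\lambda_j\hat\nu_j$. Define

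$$
Z_s=(x_s,\nu_s/\lambda,\hat x_s,\hat\nu_s/\lambda),\qquad
Z_1=(x_1+f_1,\nu_1/\omega,\hat x_1,\hat\nu_1/\omega).
$$

Both vanish at $t=0$. With $R_3=B(\dot\xi,\nu)+R_0$, they satisfy

$$
\dot Z_s=\lambda A_0Z_s+\lambda\big(R_{1,s}/\lambda,\ R_{3,s}/\lambda^2,\ 2(m_s-x_s),\ m_s-x_s\big), \tag{12}
$$

$$
\dot Z_1=\omega A_0Z_1+\big(\dot f_1+R_{1,1},\ R_{3,1}/\omega,\ 0,\ 0\big). \tag{13}
$$

Here $A_0$ acts joint by joint and is the closed-loop matrix of a double integrator with its observer. All its eigenvalues equal $-1$, so $|\exp(A_0t)|\le K\exp(-t/2)$.

Let $z(t)=\sup_{[0,t]}(|Z_s|+\omega|Z_1|/\lambda)$, and suppose $z\le\kappa$. Then $|x_s|\le z$, $|\nu|\le\lambda z$, and $|a|\le K\omega\lambda z$. From (6), (9), and (11),

$$
|R_1|/\lambda+|R_3|/\lambda^2+|R_2|\le C\eta+K\kappa z .
$$

Variation of constants in (12) and (13), with $V\le\lambda\le\omega$, yields

$$
z\le C(\eta+L/V)+K\kappa z .
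$$

Choose $\kappa$ so that $K\kappa\le1/2$ here and in (15) below. Then

$$
z\le C(\eta+L/V). \tag{14}
$$

Decrease $c_1$ and increase $C_1$ until the right side is below $\kappa$ for every $L\le\bar L$. By continuity, $z$ never reaches $\kappa$, so (14) holds for all time. Since $e=x+\xi$ and $|\xi|\le K\eta$, we obtain (4).

Every term of (7) is at most $K\omega^2$, so a suitable $C_0$ gives $|u|\le U$. To enforce this limit on arbitrary measurement signals, we project $u$ onto the ball of radius $U$. The projection is inactive in the scenarios considered. As $\kappa$ and $C_0$ depend only on $M,r,\psi$, this proves Theorem 3(a).

### 4.2. Random Probing

Under the hypotheses of Theorem 3(b),

$$
c\,\omega^{-3/2}\le\eta\le C\omega^{-1},\qquad \eta V^2\le C,\qquad \lambda\asymp\eta^{-1/2},\qquad L/V\le C\eta\sqrt\omega .
$$

We first collect bounds that hold for every sign sequence. By (14), $z\le C\eta\sqrt\omega\le C\sqrt\eta$. Hence $|\nu|\le C$ and $|a_s|\le C\sqrt\omega\le CV^2$.

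Each of $L$, $|R_1|$, and $|R_3|/\omega$ is then at most $C\eta\omega$. Equation (13) gives $|Z_1|\le C\eta$, and so $|a_1|\le CV^2$. It follows from (8) and (11) that $|\dot\nu|\le CV^2$ and $|R_2|\le C\eta$.

To remove the oscillating term in (8), set $\tilde\nu=\nu-B(\xi,\nu)$. Since $\eta(|\nu|+|\dot\nu|)\le C$,

$$
|\dot x-\tilde\nu|\le KV|x_s|+C\sqrt\eta,\qquad |\dot{\tilde\nu}-a|\le KV^2|x_s|+C .
$$

Using $\tilde\nu_s$ in place of $\nu_s$ in $Z_s$, variation of constants and (10) give

$$
|x_s(t)|\le\Big|\sum_k\sigma_kw_k(t)\Big|+C\eta+K\kappa\int_0^t\lambda \exp\big(-\lambda(t-t')/2\big)|x_s(t')|\,\frac{dt'}2 . \tag{15}
$$

The vector $w_k(t)$ is the response of the linear system to $\chi_k$ on $\mathcal I_{k+1}$. It is nonrandom, and

$$
|w_k|\le K\lambda hL/V,\qquad \sum_k|w_k|\le KL/V .
$$

The random sum therefore has mean square $\sum_k|w_k|^2\le K\lambda hL^2/V^2\le C\eta^2$, because $\lambda h\le C/\omega$.

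The quantity $\sup_t(\mathbb E|x_s(t)|^2)^{1/2}$ is finite by (14). Minkowski's inequality in (15) bounds it by $C\eta$ plus half of itself. Together with $|Z_1|\le C\eta$, this proves Theorem 3(b). ∎

**Remark 1:** *The choices $\eta=U^{-1/3}$ in (a) and $\eta=U^{-1/2}$ in (b) attain the optimal powers of $U$ without any fault bound. Only the optimal dependence on $L$ calls for tuning.*

## 5. Performance Limits

The parameters of Sections 3 and 4 play no role here, and we reuse their names. Lemmas 1–3 are given in Appendix A.

### 5.1. Deterministic Controllers

Let $(q^0,p^0,u^0)$ be the run with $f=d=0$, and let $\eta$ be as in Theorem 1. This run shows that $\mathcal E(L)\ge\eta-1/U$. If $\eta^2$ exceeds the constant $c_0$ of Lemma 1, then (3) follows at once, because $L/\sqrt{U\eta}\le\bar L$.

Otherwise, $|e^0|\le\eta\le\sqrt{c_0}$ at all sufficiently late times. Lemma 1 and (A1) then give, at those times,

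$$
|\dot q^0|\le\sqrt U,\qquad |\ddot q^0|\le CU,\qquad |p^0|\le CV,\qquad V:=\big\lceil\sqrt{U\eta}\,\big\rceil .
$$

Suppose that $q$ is the response to the same torque $u^0$ and an admissible disturbance $d$. Put $\delta=q-q^0$, and assume $|\dot\delta|\le L$ up to a time $t^*$. The fault $f(t)=-\delta(\min(t,t^*))$ reproduces the healthy measurements. By uniqueness, $q$ is the closed-loop response to $(f,d)$ up to $t^*$.

At each $t\le t^*$, one of the two runs therefore has $\varepsilon(t)\ge|\delta_s(t)|/2$. We construct two such deviations, starting at an arbitrarily late time $T$.

**A slow drift.** Let $\delta$ move smoothly from $0$ to $c\,\iota/U$, and define $d$ by (2). Then

$$
|d|\le C\big(U|\delta|+\sqrt U|\dot\delta|+|\dot\delta|^2+|\ddot\delta|\big). \tag{16}
$$

For small $c$ and a sufficiently slow transition, $|d|\le D$ and $|\dot\delta|\le L$. Hence $\mathcal E(L)\ge c/U$, and so $\mathcal E(L)\ge c\eta$.

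**A resonant disturbance.** On $[T,T+1]$, take $d=G(q)-G(q^0)+(0,\tilde d)$, and let $\pi=p-p^0$. Since $H$ does not depend on $q_1$, we have $\pi_1\equiv0$. While $z=(V\delta_s,\pi_s)$ has norm at most one, Taylor's formula gives

$$
\dot z=A(t)z+(0,\tilde d)+O(|z|^2),\qquad
A=\begin{pmatrix}S&VN_{ss}\\-Q/V&-S^T\end{pmatrix}. \tag{17}
$$

Here $N_{ss}$ is the lower principal block of $N$, $S$ is the Jacobian of $\partial_{p_s}H$ in $q_s$, and $Q=\partial_{q_s}^2H$, all evaluated on the healthy run. Thus $|S|\le CV$ and $|Q|\le CV^2$. The remainder is uniform in $V$, since it is bounded by $C(V^2|\delta_s|^2+V|\delta_s||\pi_s|+|\pi_s|^2)$.

The key fact is that $\operatorname{tr}A=0$, whatever the controller does. The fundamental matrix of $\dot\phi=-A^T\phi$ that equals the identity at $T+1$ therefore has determinant one. By Hadamard's inequality and the arithmetic–geometric mean inequality, its average column norm is at least one at every time. Some column $\phi=(\phi_1,\phi_2)$ thus satisfies

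$$
|\phi(T+1)|=1,\qquad \int_T^{T+1}|\phi|\,dt\ge1 .
$$

Moreover, $\dot\phi_2=-VN_{ss}\phi_1+S\phi_2$. Apply Lemma 2 to $(\phi_2,-\phi_1)$ on each of $V$ consecutive intervals of length $1/V$. Summing gives $\int|\phi_2|\ge c\int|\phi|$ over $[T,T+1]$.

For $0<P\le1$, choose $\tilde d=\Lambda P\phi_2/|\phi_2|$, with value zero where $\phi_2=0$. If $|z|<P$ throughout $[T,T+1]$, then

$$
P>\phi(T+1)^Tz(T+1)\ge\int_T^{T+1}\big(\Lambda P|\phi_2|-CP^2|\phi|\big)dt\ge(c\Lambda-C)P .
$$

This is false for a sufficiently large constant $\Lambda$. Hence $|z|$ first reaches $P$ at some $t^*\le T+1$.

Until then, $|\dot\delta|=|N(q)p-N(q^0)p^0|\le CP$, and so $|d|\le(C+\Lambda)P$. Take $P=c_2L$, with $c_2$ small enough that $P\le1$, $|\dot\delta|\le L$, and $|d|\le D$ for every $L\le\bar L$.

On $[t^*-1/V,t^*]$, with $z=0$ before $T$, we have $|\dot z|\le CVP$. The remainder in (17) is at most $(CP)VP$. After decreasing $c_2$, Lemma 2 shows that $V|\delta_s|\ge cP$ somewhere on this interval. Thus $\mathcal E(L)\ge cL/V$, which completes the proof of Theorem 1. ∎

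**Remark 2:** *For a slow drift of the base joint, the term $U|\delta|$ in (16) is replaced by $|G(q^0+\delta)-G(q^0)|$. Base offsets of order $D$ can therefore be hidden at every torque level. If the base axis is vertical, offsets of any size can be hidden. This is why $\varepsilon$ discounts $\|f_1\|_\infty$.*

### 5.2. Randomized Controllers

The preceding faults depend on the applied torque, so they cannot be used against a random seed. Instead, we hide the effect of a fixed disturbance inside a random fault. For a small constant $\alpha\le1$, set

$$
\mu=L^{2/3}U^{-1/2},\qquad \tau=\alpha\sqrt\mu,\qquad V=\sqrt{U\mu},\qquad \Omega=\sqrt{U/\mu},\qquad \ell=\frac{L}{2\sqrt n}.
$$

Then $V\tau\le C\alpha$ and $\Omega\tau=\alpha\sqrt U$. Constants below are independent of $L$ and $\alpha$, and $U$ is large depending on both.

Fix $\rho\in(0,1]$ with $\rho\sup|M\iota|\le D$, and put $\beta=\rho/36$. Suppose, for a contradiction, that $\mathcal E(L)<\beta\tau^2$. From some time on,

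$$
\mathbb E\,\varepsilon(t)^2\le\beta^2\tau^4 \tag{18}
$$

in every scenario of rate $L$. By Fubini's theorem, (18) also holds for random scenarios independent of the seed. Shift that time to zero and work on $\mathcal I=[0,\tau]$. Our faults and disturbances vanish before $\mathcal I$ and are constant after it.

**The first scenario.** Let $W$ be an $n$-dimensional Brownian motion independent of the seed. Solve, coordinatewise,

$$
dX=\Omega\, b(X)\,dt+\sqrt\Omega\,dW,\qquad X(0)=0,\qquad b(x)=-\frac{10x}{1-x^2}. \tag{19}
$$

Take $f^0=\ell\int_0^tX$ and $d=0$, and call the closed-loop run $(q^0,p^0,u^0)$. By Lemma 3, this scenario is admissible and

$$
\mathbb E\|f^0\|_\infty^2\le CL^2\tau/\Omega\le C\mu^2 .
$$

Thus (18) gives $\mathbb E|e^0(t)|^2\le C\mu^2$ on $\mathcal I$.

Let $\Psi_t=\max_i(1-X_i(t)^2)^{-8}$. By Markov's inequality and Lemma 3, there is an event $\mathcal A$ with $\mathbb P(\mathcal A)\ge1/2$ on which

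$$
\int_{\mathcal I}|e^0|^2\le C\tau\mu^2,\qquad \int_{\mathcal I}\Psi_t\le C\tau,\qquad \sup_{\mathcal I}\Psi_t\le U^{4/5},\qquad |e_s^0(\tau)|\le3\beta\tau^2 . \tag{20}
$$

On $\mathcal A$, Lemma 1 gives $|\dot q^0|\le\sqrt U$ and $|\ddot e^0|\le CU$. Put $v=V+|\dot q^0|$. We claim that

$$
\int_{\mathcal I}v^4\le C\tau V^4,\qquad \sup_{\mathcal I}v\le CU^{7/20},\qquad \sup_{\mathcal I}|e^0|\le CV\tau . \tag{21}
$$

The first bound follows from (A2). The function $v$ is $CU$-Lipschitz and $\sup v/U\ll\tau$, so $(\sup v)^5\le CU\int v^4$. This gives the second. The third follows from $\sup|e^0|\le C\mu+\int|\dot e^0|$.

**The displaced trajectory.** Let $q^1$ be the response to the same torque $u^0$ and the disturbance $d^*=\rho M(r(0))\iota$ on $\mathcal I$. Write

$$
\delta=q^1-q^0,\qquad \pi=p^1-p^0,\qquad \delta^*=\tfrac12\rho t^2\iota,\qquad w=\delta-\delta^* .
$$

From (1),

$$
\dot\delta=N(q^1)\pi+O(v|\delta|),\qquad \dot\pi=d^*+O\big(v^2|\delta|+v|\pi|+|\pi|^2\big).
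$$

On $\mathcal A$ we have $\int_{\mathcal I}(\tau^{-1}+v+\tau v^2)\le C$. Apply Gronwall's inequality to $|\delta|/\tau+|\pi|$ while $|\pi|\le1$. Since $\tau$ is small, it gives $|\delta|\le C\tau^2$ and $|\pi|\le C\tau$ on all of $\mathcal I$.

Substituting these bounds and using (21), we obtain $|\pi-td^*|\le CV\tau^2$ and $|N(q^1)-N(r(0))|\le CV\tau$. Hence, on $\mathcal A$,

$$
|\dot w|\le C\tau^2v,\qquad |\ddot w|\le CU\tau^2 . \tag{22}
$$

For the second estimate, (2) bounds $|\ddot w|$ by $C(1+U|\delta|+\sqrt U|\dot\delta|+|\dot\delta|^2)$, and $\tau\sqrt U\ge1$.

In particular, $|w(\tau)|\le C\alpha\tau^2$. For small $\alpha$ this gives $|\delta_s(\tau)|\ge\rho\tau^2/3$. By (20),

$$
|q_s^1(\tau)-r_s(\tau)|\ge\rho\tau^2/4\qquad\text{on }\mathcal A . \tag{23}
$$

**The change of measure.** Put $X'=X-\dot w/\ell$. While $X'\in(-1,1)^n$,

$$
dX'=\Omega\, b(X')\,dt+\sqrt\Omega\,(dW+\gamma\,dt),\qquad
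\gamma=\sqrt\Omega\,\big(b(X)-b(X')\big)-\frac{\ddot w}{\ell\sqrt\Omega}.
$$

By causality, these processes are adapted to the filtration generated by the seed and $W$, with the seed known at time zero.

On $\mathcal A$, (21) and (22) give $|X-X'|\le C\ell^{-1}U^{-3/20}$, whereas $1-X_i^2\ge U^{-1/10}$. For large $U$ it follows that $1-X_i'^2\ge(1-X_i^2)/2$, and therefore $|b(X)-b(X')|\le C\Psi_t^{1/4}|\dot w|/\ell$. The Cauchy–Schwarz inequality and (20)–(22) now give

$$
\int_{\mathcal I}|\gamma|^2\le\frac{C\tau^5}{L^2}\Big(\Omega V^2+\frac{U^2}{\Omega}\Big)
\le C\alpha^5\,\frac{\mu^3U^{3/2}}{L^2}=C\alpha^5 .
$$

Fix $\alpha$ so that this is less than one.

On the whole probability space, set $\gamma$ to zero after the first time at which $\int_0^t|\gamma|^2=1$ or $\min_i(1-X_i'^2)=U^{-1/10}/4$. No such stopping occurs on $\mathcal A$. Define

$$
d\mathbb Q=\mathcal Z\,d\mathbb P,\qquad
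\mathcal Z=\exp\Big(-\int_{\mathcal I}\gamma^TdW-\frac12\int_{\mathcal I}|\gamma|^2dt\Big).
$$

Since $\int|\gamma|^2\le1$, Novikov's condition holds. By Girsanov's theorem [12, Section 3.5], $W'=W+\int_0^t\gamma$ is a $\mathbb Q$-Brownian motion for the same filtration. It is therefore independent of the seed, whose law is unchanged. Also $\mathbb E_{\mathbb P}\mathcal Z^{-1}\le\exp(1)<3$, so the Cauchy–Schwarz inequality gives

$$
\mathbb Q(\mathcal A)\ge\mathbb P(\mathcal A)^2/3\ge1/12 .
$$

Let $X''$ be the strong solution of (19) driven by $W'$, and put $f^1=\ell\int_0^tX''-\delta^*$. Its rate is at most $L/2+\rho\tau\le L$. Under $\mathbb Q$, the pair $(f^1,d^*)$ is thus an admissible scenario independent of the seed.

On $\mathcal A$, pathwise uniqueness gives $X''=X'$, and hence $q^1+f^1=q^0+f^0$. On this event, $q^1$ is therefore the closed-loop response to $(f^1,d^*)$. Combining (18) under $\mathbb Q$ with (23) yields $\beta^2\ge\rho^2/192$, contrary to $\beta=\rho/36$. Hence $\mathcal E(L)\ge\beta\alpha^2\mu$, which proves Theorem 2. ∎

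## 6. Examples

Both manipulators of [1] satisfy the conditions on $M$ and $G$ in Assumption 1. We check where Assumption 2 holds.

### 6.1. Example 1: Two-Link Arm

The first inertia entry has the form $m_{11}=a_0+b_0\cos q_2$, with $b_0>0$. Assumption 2 holds whenever $|\sin r_2|$ stays bounded away from zero.

### 6.2. Example 2: Three-Degrees-of-Freedom Solar Tracker

With the data of [1, Appendix C], rounded to three decimals,

$$
m_{13}=\sin q_2\,(2.358+2.246\cos q_3),\qquad
m_{12}=-\cos q_2\sin q_3\,(2.246+5.487\cos q_3).
$$

The entry $m_{22}$ depends only on $q_3$, with derivative $-2\sin q_3\,(2.246+3.127\cos q_3)$.

Suppose $|q_2|<\pi/2$, $|q_3|\le\pi/2$, and $M'(q)[v]=0$ for $v=(v_2,v_3)$. If $q_3\ne0$, the entry $m_{22}$ forces $v_3=0$. If $q_3=0$, the entry $m_{12}$ does so. Then $m_{13}$ forces $v_2=0$. Thus Assumption 2 holds whenever $(r_2,r_3)$ remains in a compact subset of this region.

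## 7. Conclusion

Under Assumptions 1 and 2, for a fixed fault rate and a large torque limit, the optimal residual error has order $L^{2/3}U^{-1/3}$ for deterministic control and $L^{2/3}U^{-1/2}$ for randomized control. A deterministic controller can improve on order $L$ only by giving up exact tracking in healthy operation. For the uniform ultimate bound, no deterministic adaptation law improves on a suitably chosen fixed probing amplitude by more than a constant factor.

The lower bounds use a positive disturbance bound and faults on all sensors. The upper bounds use an exact inertia model and a correct initial state. Sharp constants, references that violate Assumption 2, and the price of not knowing $L$ for randomized controllers are not determined here.

## Appendix A. Mathematical Background

### A.1. Useful Inequalities

Let $\dot e$ be Lipschitz. We use Landau's inequality on a half-line and the Gagliardo–Nirenberg inequality [13] on an interval of length $\tau$:

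$$
\|\dot e\|_\infty^2\le4\|e\|_\infty\|\ddot e\|_\infty, \tag{A1}
$$

$$
\int|\dot e|^4\le C\|\ddot e\|_\infty^2\int|e|^2+C\tau^{-5}\Big(\int|e|^2\Big)^2 . \tag{A2}
$$

**Lemma 1.** *Under Assumption 1, there is $c_0>0$ with the following property. Consider a solution of (1) with $|u|\le U$ and $|d|\le D$ on an interval of length at least $U^{-1/2}$, where $U\ge U_0$. If $|e|^2$ has mean at most $c_0$ on every subinterval of length $U^{-1/2}$, then $|\dot q|\le\sqrt U$ and $|\ddot e|\le CU$ throughout.*

*Proof.* Suppose $v=|\dot q(t_0)|>\sqrt U$. By the energy balance, $(\dot q^TM\dot q)^{1/2}$ is $CU$-Lipschitz. On a subinterval of length $cU^{-1/2}$ containing $t_0$, we therefore have $|\dot e|\ge cv$ and, by (2), $|\ddot e|\le Cv^2$.

Cover at least half of this subinterval by disjoint intervals of length $c'/v$, with $c'$ small. On each, $\dot e$ has component at least $cv/2$ in a fixed direction, so the mean of $|e|^2$ is bounded below by a positive constant. Summing contradicts the hypothesis when $c_0$ is small. The acceleration bound follows from (2). ∎

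**Lemma 2.** *For each $\Lambda\ge1$ there are $\beta,c>0$ with the following property. Let $z=(z_1,z_2)$ be absolutely continuous on an interval of length $1/V$, and put $P=\max|z|$. Suppose that, for symmetric matrices $\mathsf N(t)\succeq\Lambda^{-1}I$,*

$$
|\dot z|\le\Lambda VP,\qquad |\dot z_1-V\mathsf Nz_2|\le\Lambda V|z_1|+\beta VP .
$$

*Then $V\int|z_1|\ge cP$.*

*Proof.* Rescale to $V=P=1$ and let $\theta=\max|z_1|$. If $\theta\le1/2$, then $|z_2|\ge1/2$ somewhere, so the Lipschitz bound gives $\int|z_2|^2\ge c$. Integrating

$$
\tfrac d{dt}(z_1^Tz_2)\ge\Lambda^{-1}|z_2|^2-2\Lambda\theta-\beta
$$

yields $2\theta\ge c/\Lambda-2\Lambda\theta-\beta$. For small $\beta$, the number $\theta$ is thus bounded below in either case. The Lipschitz bound turns this into a lower bound on $\int|z_1|$. ∎

### A.2. A Bounded Diffusion

**Lemma 3.** *The scalar equation (19) has a pathwise unique strong solution that stays in $(-1,1)$. With $\Psi(x)=(1-x^2)^{-8}$,*

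$$
\mathbb E\Psi(X_t)\le C,\qquad
\mathbb P\Big(\sup_{t\le\tau}\Psi(X_t)\ge R\Big)\le\frac{C(1+\Omega\tau)}R,\qquad
\mathbb E\sup_{t\le\tau}\Big|\int_0^tX\Big|^2\le C\Big(\frac1{\Omega^2}+\frac\tau\Omega\Big).
$$

*Proof.* The drift is locally Lipschitz on $(-1,1)$. The generator is $\Omega\mathcal L$, where $\mathcal L=\frac12\partial_x^2+b\,\partial_x$, and

$$
\mathcal L\Psi=8(1-x^2)^{-9}-16x^2(1-x^2)^{-10}\le C-\Psi .
$$

Itô's formula, stopped when $\Psi$ reaches $R$, gives the second estimate. Letting $R\to\infty$ excludes exit from $(-1,1)$. Applying the formula to $\exp(\Omega t)\Psi(X_t)$ and using Fatou's lemma gives the first estimate.

Finally, $\mathcal L(x-x^3/3)=-11x$, so

$$
11\,\Omega\int_0^tX=-\big(X_t-X_t^3/3\big)+\sqrt\Omega\int_0^t(1-X^2)\,dW .
$$

Doob's inequality gives the third estimate. ∎
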